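# Potentials Matter: What Agent-by-agent Monotonic Improvement Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trust region methods such as A2PO are designed so that every single agent's update is an improvement. This looks much stronger than improvement of the joint policy, and it makes sense beyond cooperative tasks. We determine what it guarantees. Consider a Markov game satisfying an explicit rank condition, which holds for almost all rewards once each agent has three actions. We prove that exactly one of two things happens. Either the game has a weighted potential, and agent-by-agent improvement can follow every ascent path of that potential, or agent-by-agent improvement can follow *every continuous path* of fully mixed policies. Both statements hold with strictly improving updates, arbitrarily small trust regions and any agent order that neglects no agent. Thus, in cooperative tasks, per-agent and joint improvement reach the same policies. In general-sum tasks, weighted potential games are exactly the games in which improvement cannot cycle, yet improving updates can always reach an approximate Nash equilibrium. The threshold of three actions is sharp.

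## 1 Introduction

Trust region methods are built around monotonic policy improvement (Schulman et al., 2015). In multi-agent reinforcement learning (MARL) this principle has two forms. HAPPO (Kuba et al., 2022) guarantees that the joint policy improves over a stage of updates. Agent-by-agent policy iteration (Bertsekas, 2021) and A2PO (Wang et al., 2023) ask that the update of each agent be an improvement on its own.

Wang et al. (2023) make the second guarantee their main design goal. They also argue that the update order matters, and they report experiments suggesting an extension to general-sum games. This raises three questions. What does per-agent improvement exclude that joint improvement allows? Does the answer depend on the order? In which games does per-agent improvement amount to any kind of progress?

In this paper we answer these questions by a single dichotomy. An agent with three actions can change its policy without changing its return. Such moves by different agents do not commute, so alternating them produces motion that no agent would make alone. The only obstruction is a hypersurface that none of these moves can cross. We prove that one such hypersurface, however small, forces the whole Markov game to have a potential with constant weights.

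Our contributions, for nondegenerate games (Definition 3), are the following.

1. **Improvement dichotomy.** In a weighted potential game, strictly improving single-agent updates trace every ascent path of the potential. In every other game they trace every continuous path.
2. **Converse to the potential method.** If any function, even a discontinuous one, increases under all improving updates, then the game is a weighted potential game. Approximate equilibria are nevertheless reachable by improving updates in both cases.
3. **Order and step size.** The agent order does not affect which policies can be approached. A trust region of radius $\eta$ only slows the motion. Moving against an agent's interest takes $\Omega(\eta^{-2})$ updates, and this is generically tight with four actions.

## 2 Related Works

Sequential update schemes with improvement guarantees were developed by Bertsekas (2021), Kuba et al. (2022) and Wang et al. (2023), and have since been applied to teams of language models (Xie et al., 2026). These works establish the guarantee for particular algorithms. We study the set of all trajectories that satisfy it.

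Monderer and Shapley (1996) showed that a finite game has no improvement cycle in pure strategies exactly when it has a generalized ordinal potential; see Milchtaich (2026) for recent developments. That class is much larger than the weighted potential games. Leonardos et al. (2022) defined weighted and ordinal Markov potential games. Morris and Ui (2004) studied when a game has the same better or best responses as a finite cooperative game. Ewerhart (2017) derived necessary conditions for ordinal potentials in smooth games, at profiles where two first-order conditions hold. We show that for stochastic policies in nondegenerate games, the ordinal and weighted classes coincide.

Better replies lead to equilibrium in special classes such as certain aggregative games (Dindoš and Mezzetti, 2006). Yongacoglu et al. (2024) construct paths to an exact equilibrium in every normal-form game, but they allow updates that lower the mover's reward. We require strict improvement at every update and treat Markov games, at the price of nondegeneracy and an approximate endpoint.

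The closest results in spirit are the chaos theorems for majority voting of McKelvey (1976) and Schofield (1978). Schofield used Lie brackets to produce local preference cycles, and we borrow that idea. The principle that inaccessibility yields a potential goes back to Carathéodory (1909). Such arguments give local first integrals with variable multipliers. Our main new step, Theorem 1, shows that in a Markov game a single invariant hypersurface already gives a global potential with constant multipliers.

## 3 Monotonic Improvement in the Sequential Update Scheme

### 3.1 Problem Formulation

We consider a Markov game with $n\ge2$ agents, a finite state space $\mathcal S$, finite action spaces $\mathcal A^i$, rewards $r^i$, a transition kernel, a discount $\gamma\in[0,1)$ and a fixed initial distribution. The game is *cooperative* if all $r^i$ are equal, which is the setting of Wang et al. (2023).

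Let $\Pi$ be the set of fully mixed stationary joint policies $\pi=(\pi^1,\dots,\pi^n)$. It is an open convex subset of an affine space of dimension $d$. We assume that these policies give every state positive discounted visitation, as happens when the initial distribution has full support.

The expected discounted return $J^i$ of agent $i$ is a rational function on $\Pi$. Write $\omega^i$ for its differential with respect to $\pi^i$ alone. A policy is *regular* if $\omega^i\ne0$ there for every $i$, that is, if no agent is already playing a best response.

An *improving update* changes the policy of one agent $i$ and strictly increases $J^i$. An *improving sequence* is a finite, nonempty succession of improving updates in $\Pi$.

**Definition 1 (Tracing).** An improving sequence $\pi_0,\dots,\pi_K$ *$\eta$-traces* a continuous path $p:[0,1]\to\Pi$ if $\pi_0=p(0)$, $\pi_K=p(1)$, and there are times $0=t_0\le\dots\le t_K=1$ such that $\pi_k$ and $\pi_{k+1}$ lie within $\eta$ of $p(t)$ for all $t\in[t_k,t_{k+1}]$. The path is *traceable* if this is possible for every $\eta>0$.

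Each update of such a sequence has size at most $2\eta$.

**Definition 2 (Potentials).** A *signed potential* is a function $\Phi$ on $\Pi$ with
$$d\Phi=\sum_i w^i\omega^i$$
for nonzero constants $w^i$. Equivalently, an update of agent $i$ changes $\Phi$ by $w^i$ times the change in $J^i$. It is a *weighted potential* if all $w^i>0$. An *ascent path* of $\Phi$ is a piecewise $C^1$ path along which all one-sided derivatives of $\Phi$ are positive.

In a cooperative game the common return $J$ is a weighted potential.

### 3.2 Why Improving Updates Can Move an Agent Backward

Take two agents with local policy coordinates $(x_1,x_2)$ and $(y_1,y_2)$, and common return $J=x_2+y_2+x_1y_1$. Let them alternate as follows:
$$
(0,0;0,0)\to(\eta,0;0,0)\to(\eta,0;\eta,-\eta^2)\to(0,\eta^2;\eta,-\eta^2)\to(0,\eta^2;0,-\eta^2).
$$
No update changes $J$, and an arbitrarily small perturbation makes all four strictly improving. Yet the net motion of the second agent is directly against its gradient. Repeating the loop accumulates this motion.

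### 3.3 Nondegenerate Games

Fix a state $s$ and agents $i\neq j$. A *slice* of type $(s,i,j)$ is obtained by freezing all action distributions except $x=\pi^i(\cdot|s)$ and $y=\pi^j(\cdot|s)$. Start the game at $s$ with these two agents playing $a$ and $b$, and let $\tau\in\{1,2,\dots,\infty\}$ be the first return time to $s$. Define
$$
R_{ab}=\mathbb E\Big[\sum_{t<\tau}\gamma^t r^i_t\Big],\qquad D_{ab}=1-\mathbb E[\gamma^\tau]>0 .
$$
These matrices do not depend on $x$ or $y$, and agent $i$'s value at $s$ is $V^i(s)=x^\top Ry/x^\top Dy$.

**Definition 3 (Nondegeneracy).** A pair $(R,D)$ is *rich* if $R-cD$ has rank at least 2 for every real $c$, and rank at least 3 for some $c$. A game is *nondegenerate* if the set of policies at which some $(s,i,j)$ gives a pair that is not rich has codimension at least 2 in $\Pi$.

With one state and two agents, it suffices that both payoff matrices have rank at least 2 as bilinear forms on vectors with zero sum. Indeed, $D$ is then a constant matrix, so in a suitable basis $c$ changes a single entry, and that entry borders a nonsingular $2\times2$ block.

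**Proposition 1 (Genericity).** *Fix everything except the rewards, with $|\mathcal A^i|\ge3$ for all $i$. There is a Lebesgue-null set of reward functions such that the game is nondegenerate whenever no $r^i$ belongs to it. Moreover, almost every general-sum game has no signed potential.*

In particular, almost every cooperative game is nondegenerate, whatever its transition kernel. The proof is in Appx. A.3.

## 4 The Improvement Dichotomy

Let $\Sigma$ be the closure in $\Pi$ of the set of policies at which some pair is not rich or some gradient $\nabla_{\pi^i(\cdot|s)}J^i$ vanishes. In a nondegenerate game $\Sigma$ has codimension at least 2 (Lemma 1), so almost every policy is regular.

An *indifference direction* moves one agent $i$ and is annihilated by $\omega^i$. A *barrier* is a connected analytic hypersurface in $\Pi\setminus\Sigma$, of any size, that is tangent to all indifference directions at each of its points.

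**Theorem 1 (Rigidity of Barriers).** *If a nondegenerate game has a barrier, then it has a signed potential $\Phi$. A signed potential is unique up to an affine transformation, and it is constant on every barrier.*

**Theorem 2 (Improvement Dichotomy).** *Every nondegenerate Markov game satisfies exactly one of the following.*

1. *It has a weighted potential $\Phi$. Every ascent path of $\Phi$ with regular endpoints is traceable. Conversely, an ascent path leads from the start to the end of every improving sequence.*
2. *Every continuous path in $\Pi$ with regular endpoints is traceable.*

The proofs are in Appx. A.4 and A.5. Tab. 1 lists the main cases. A two-agent zero-sum game has a signed potential with weights $(1,-1)$, so by uniqueness it has no weighted potential.

| Almost every game that is | Traceable (with regular endpoints) | Improving cycles |
|---|---|---|
| Cooperative | Every ascent path of $J$ | None |
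| Two-agent zero-sum | Every continuous path | In every open set |
| General-sum | Every continuous path | In every open set |

*Table 1: What per-agent improvement allows when each agent has at least three actions.*

**Corollary 1 (Per-agent and Joint Improvement).** *In a nondegenerate cooperative game, an improving sequence leads from one regular policy to another if and only if an ascent path of $J$ does.*

**Corollary 2 (Converse to the Potential Method).** *For a nondegenerate game the following are equivalent:*

- *the game has a weighted potential;*
- *some function on $\Pi$ strictly increases under every improving update;*
- *no improving sequence returns to its start;*
- *some regular policy cannot be reached from some other regular policy.*

**Corollary 3 (Paths to Equilibrium).** *In a nondegenerate game, for every $\varepsilon>0$, an improving sequence leads from any regular policy to an $\varepsilon$-Nash equilibrium. If there is no weighted potential, any prescribed stationary joint policy, equilibrium or not, can be approached arbitrarily closely.*

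**Remark.** These results describe the guarantee, and make no prediction about the iterates of a particular algorithm. Our sequences are chosen with knowledge of the game, and most of their updates gain little. Corollary 2 shows that outside weighted potential games, a proof of progress must use more than the fact that each update is small and improving.

We now turn to three features of practical sequential methods. The proofs are in Appx. A.6.

**Agent Selection Rule.** Call a rule *fair* if it selects every agent infinitely often on every history. Any rule that updates each agent once per stage is fair, including the cyclic, greedy and semi-greedy rules of Wang et al. (2023).

**Proposition 2.** *Under any fair rule, the tracing statements of Theorem 2 remain true, with the final policy within $\eta$ of $p(1)$ instead of equal to it.*

**State-wise Updates.** An improving update may trade value at one state for value at another. Call it *elementary* if it changes the agent's policy at only one state. By the performance difference lemma, an elementary improving update has positive advantage at that state and lowers the agent's value at no state.

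**Proposition 3.** *The following paths are traceable by elementary updates, provided their endpoints avoid a null set that depends on the game.*

1. *In a nondegenerate cooperative game: every $C^1$ path such that, for each state, $J$ has positive derivative along that state's component of the velocity.*
2. *In almost every general-sum game with all $|\mathcal A^i|\ge3$: every continuous path.*

**Number of Updates.** The integral $\int_p\omega^i$ is the part of agent $i$'s change in return that is due to its own motion. Unconstrained steps follow a path of finite length in $O(\eta^{-1})$ updates. Improving steps can be quadratically slower.

**Proposition 4.** *Let $p$ be piecewise $C^1$. The constants below depend on the game and on $p$.*

1. *If $\int_p\omega^i<0$ for some $i$, then $\eta$-tracing $p$ takes $\Omega(\eta^{-2})$ updates.*
2. *Let all $|\mathcal A^i|\ge4$. Almost every general-sum game has a closed set of codimension at least 2 such that $O(\eta^{-2})$ updates suffice whenever $p$ avoids it. The same holds for ascent paths in almost every cooperative game.*

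## 5 Examples

**Escaping a dominant action.** Take one state, two agents, actions $\{1,2,3\}$, and
$$
\begin{aligned}
r^1(a,b)&=2\cdot\mathbf 1[a=3]-10\cdot\mathbf 1[b=3]+\mathbf 1[a=b],\\
r^2(a,b)&=2\cdot\mathbf 1[b=3]-10\cdot\mathbf 1[a=3]+\mathbf 1[b\equiv a+1 \bmod 3].
\end{aligned}
$$
This is a prisoner's dilemma. Action 3 is strictly dominant, the profile $(3,3)$ pays $(-7,-8)$, and the profile $(1,1)$ pays $(1,0)$. Every fully mixed policy is regular.

On vectors with zero sum, the payoff matrices reduce to the identity and a cyclic shift. Both have rank 2, and they are not proportional. So the game is nondegenerate and has no signed potential. By Theorem 2, small and strictly selfish updates lead from any fully mixed policy to any neighborhood of $(1,1)$.

**Two actions are not enough.** Take one state and three agents with two actions each, one of them strictly dominant. These games form an open set. Improving updates can only raise the probabilities of the dominant actions, so case 2 of Theorem 2 fails.

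A weighted potential would require $\partial_1\partial_2J^1$ and $\partial_1\partial_2J^2$ to be proportional as affine functions of the third agent's policy. This fails for almost all rewards, so case 1 fails as well. Corollary 1 also fails among cooperative games of this kind, since an ascent path can lower one of the probabilities while raising another.

## 6 Conclusion

In nondegenerate Markov games, agent-by-agent monotonic improvement enforces ascent of a weighted potential when one exists. Otherwise it places no restriction on the path taken. The practical benefits of an update rule or an agent order must therefore come from the size and direction of the updates it produces. Two questions remain open: bounding the length of improving sequences in terms of the size of the game, and classifying sparse games in which some pairs of agents do not interact.

## References

- D. Bertsekas. Multiagent reinforcement learning: Rollout and policy iteration. *IEEE/CAA Journal of Automatica Sinica*, 2021.
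- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- C. Carathéodory. Untersuchungen über die Grundlagen der Thermodynamik. *Mathematische Annalen*, 1909.
- M. Dindoš, C. Mezzetti. Better-reply dynamics and global convergence to Nash equilibrium in aggregative games. *Games and Economic Behavior*, 2006.
- C. Ewerhart. Ordinal potentials in smooth games. University of Zurich, Working Paper 265, 2017.
- A. M. Fink. Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University*, 1964.
- J. G. Kuba et al. Trust region policy optimisation in multi-agent reinforcement learning. *ICLR*, 2022.
- S. Leonardos, W. Overman, I. Panageas, G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. *ICLR*, 2022.
- R. McKelvey. Intransitivities in multidimensional voting models and some implications for agenda control. *Journal of Economic Theory*, 1976.
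- I. Milchtaich. Potentials and weak potentials in acyclic and weakly acyclic games. arXiv:2608.25966, 2026.
- D. Monderer, L. Shapley. Potential games. *Games and Economic Behavior*, 1996.
- R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS, 2002.
- S. Morris, T. Ui. Best response equivalence. *Games and Economic Behavior*, 2004.
- T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. *Journal of the Mathematical Society of Japan*, 1966.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- N. Schofield. Instability of simple dynamic games. *Review of Economic Studies*, 1978.
- J. Schulman et al. Trust region policy optimization. *ICML*, 2015.
- X. Wang, Z. Tian, Z. Wan, Y. Wen, J. Wang, W. Zhang. Order matters: Agent-by-agent policy optimization. *ICLR*, 2023.
- Y. Xie, Y. Xu, Y. Fan, B. Liu. SAT: Sequential agent tuning for coordinator free plug and play multi-LLM training with monotonic improvement guarantees. arXiv:2605.05216, 2026.
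- B. Yongacoglu, G. Arslan, L. Pavel, S. Yüksel. Paths to equilibrium in games. *NeurIPS*, 2024.

## A Proofs

### A.1 Notations and Cited Results

For two coordinates $k,l$ of the same agent $i$, consider the vector field
$$(\partial_lJ^i)\,\partial_k-(\partial_kJ^i)\,\partial_l .$$
Let $\mathcal F$ be the family of all these fields. Each is rational, moves one agent and preserves that agent's return. At a regular policy they span the indifference directions. Let $\Lambda(\pi)$ be the span at $\pi$ of $\mathcal F$ and all its iterated Lie brackets.

We use the following classical results on families of analytic vector fields.

- **Frobenius.** Where $\Lambda$ has locally constant dimension $k$, there are locally $d-k$ analytic first integrals with independent differentials.
- **Nagano (1966).** The dimension of $\Lambda$ is constant along the flows of the family.
- **Chow–Rashevskii** (Montgomery, 2002, Ch. 2). If $\Lambda$ is the whole tangent space at every point of a connected manifold, then any two points are joined by finitely many flow segments, run forward or backward.
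- **Ball–box construction** (ibid.). Suppose some fields and first brackets form a local basis. Then points at a small distance $\delta$ are joined by flow segments of length $O(\sqrt\delta)$, one for each field and four for each bracket in the basis. The constants are locally uniform.

We also use standard facts about semialgebraic sets (Bochnak et al., 1998). They have finite stratifications into connected analytic manifolds, and closure preserves their dimension. If all fibers of a subset of a product have codimension at least $k$, so does the subset. If the subset has codimension at least $k$, so do its fibers outside a semialgebraic set of positive codimension. Coprime polynomials have a common zero set of codimension at least 2.

### A.2 Useful Lemmas

On a slice of type $(s,i,j)$, splitting the return at the first visit to $s$ gives $J^i=b+\theta V^i(s)$, where $b$ and $\theta>0$ are constant on the slice. Hence
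$$
J^i=\frac{x^\top Ay}{x^\top Dy},\qquad J^j=\frac{x^\top By}{x^\top Dy},\tag{1}
$$
where $A=bD+\theta R$ and $B$ is defined likewise from $r^j$. The pair $(A,D)$ is rich exactly when $(R,D)$ is. Let these matrices have size $m\times m'$. We extend functions of $x$ and $y$ to positive vectors by homogeneity.

**Lemma 1.** *If $(A,D)$ is rich, then $\bigcup_{c\in\mathbb R}\ker(A-cD)$ has codimension at least 2, and the same holds for the transposes. In a nondegenerate game, $\Sigma$ has codimension at least 2.*

*Proof.* Some $3\times3$ minor of $A-cD$ is a nonzero polynomial in $c$. So finitely many kernels have codimension 2, and the rest form a one-parameter family of subspaces of codimension at least 3. This proves the first claim.

By Eq. (1), $\nabla_xJ^i=(A-J^iD)y/x^\top Dy$. On a slice with a rich pair, this vanishes only for $y$ in a cone of codimension at least 2. The second claim follows. $\square$

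**Lemma 2 (Slice Lemma).** *Let $(A,D)$ and $(B,D)$ be rich, with $D$ entrywise positive. Let $c(y)$ and $e(x)$ be analytic and homogeneous of degree zero near positive vectors $y_0$ and $x_0$. Put*
$$E=x^\top\big(A-c(y)D\big)y,\qquad E'=x^\top\big(B-e(x)D\big)y .$$

*(a) The vector $(A-c(y)D)y$ does not stay in a fixed one-dimensional subspace on any open set.*

*(b) Suppose $E$ and $E'$ have the same zero set $H$ near $(x_0,y_0)\in H$, with $\nabla_xE\ne0$ and $\nabla_yE'\neq0$ there. Then $E$ is a constant multiple of $E'$.*

*Proof of (a).* Suppose the vector stays in a line $\ell$. If $c$ is constant, then $A-cD$ has rank at most 1, which is excluded. Otherwise choose $y$ such that $A-c(y)D$ has rank at least 3. Differentiation gives
$$(A-c(y)D)v-(\nabla c\cdot v)Dy\in\ell$$
for all $v$. So the rank is at most 2, a contradiction.

*Proof of (b).* For $y$ near $y_0$, the section $H_y=\{x:(x,y)\in H\}$ is a nonempty piece of a hyperplane, because $E$ is linear in $x$. The sections with $x$ fixed are also pieces of hyperplanes, because $E'$ is linear in $y$. The gradients of $E$ and $E'$ are nonzero multiples of each other on $H$. Therefore, for $(x,y)\in H$, $v\perp\nabla_yE(x,y)$ and small $\sigma$,
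$$
c(y+\sigma v)=\frac{x^\top A(y+\sigma v)}{x^\top D(y+\sigma v)}.\tag{2}
$$
We show that $E$ is a bilinear form of rank at least 2.

**Case 1: $\operatorname{rank}D\ge2$.** It suffices to show that $c$ is constant. Suppose not. Then on an open set of $y$ we have $\nabla c\ne0$, and $G=A-c(y)D$ has rank at least 3.

Fix such a $y$ and some $x\in H_y$, scaled so that $x^\top Dy=1$. The space $L(y)=\operatorname{span}(Ay,Dy)$ has dimension 2, since $Gy\ne0$, $x^\top Gy=0$ and $x^\top Dy=1$. For $z\in L(y)^\perp$ set
$$
\nu=\nabla_yE(x,y)=G^\top x-\nabla c\neq0,\quad \delta=D^\top x,\quad \alpha=G^\top z,\quad \beta=D^\top z .
$$
For small $t$, the point $(x+tz,y)$ lies in $H$, and $\nabla_yE=\nu+t\alpha$ there. For $v\perp\nu+t\alpha$, Eq. (2) becomes
$$
c(y+\sigma v)-c(y)=\frac{\sigma\,\nabla c\cdot v}{1+\sigma(\delta+t\beta)\cdot v}.
$$
So the quadratic and cubic Taylor terms of $c$ at $y$ satisfy
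$$
c_2(v)=-(\nabla c\cdot v)\big((\delta+t\beta)\cdot v\big),\qquad 
c_3(v)=(\nabla c\cdot v)\big((\delta+t\beta)\cdot v\big)^2.\tag{3}
$$

We claim that $\alpha$ and $\beta$ are linearly dependent for every $z\in L(y)^\perp$. Otherwise they are independent for a dense set of such $z$, and there are two possibilities.

- *For one of these $z$, the vectors $\alpha$ and $\nu$ are independent.* Then $t=-(\nu\cdot v)/(\alpha\cdot v)$ is small on a nonempty open set of $v$. Reading vectors as linear forms in $v$, Eq. (3) gives the polynomial identity
$$\alpha^2c_3=(\nabla c)\,(\delta\alpha-\nu\beta)^2 .$$
The prime $\alpha$ divides neither $\nu$ nor $\beta$, so it does not divide $\delta\alpha-\nu\beta$. Hence $\alpha^2$ divides the nonzero linear form $\nabla c$, which is impossible.

- *For all these $z$, and hence for all $z\in L(y)^\perp$, we have $\alpha\in\mathbb R\nu$.* Take $z$ with $\alpha$ and $\beta$ independent, so that $\beta\notin\mathbb R\nu$. For $v\perp\nu$, Eq. (3) holds for all small $t$. Thus $(\nabla c\cdot v)(\beta\cdot v)=0$ on $\nu^\perp$, which forces $\nabla c\in\mathbb R\nu$. It follows that $G^\top x\in\mathbb R\nu$. So $G^\top$ maps the hyperplane $L(y)^\perp\oplus\mathbb Rx$ into a line, contradicting $\operatorname{rank}G\ge3$.

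This proves the claim. Hence $L(y)^\perp$ lies in the algebraic set
$$
Q=\{z: A^\top z,\ D^\top z\text{ are dependent}\}=\ker D^\top\cup\bigcup_{c'\in\mathbb R}\ker(A-c'D)^\top .
$$
By Lemma 1 and $\operatorname{rank}D\ge2$, we have $\dim Q\le m-2$. Every $(m-2)$-dimensional subspace of $Q$ is then an irreducible component of $Q$, so there are finitely many of them. By continuity, $L(y)$ is constant on an open set. That fixed plane contains all columns of $A$ and $D$, contradicting $\operatorname{rank}G\ge3$. So $c$ is constant, and $E$ is bilinear of rank at least 2.

**Case 2: $\operatorname{rank}D=1$.** Write $D=\kappa\kappa'^\top$ with positive vectors, and work on the affine spaces $\kappa\cdot x=1$ and $\kappa'\cdot y=1$. There $E=x^\top Ay-c(y)$ and $E'=x^\top By-e(x)$.

The gradients within these spaces, $g(y)=\nabla_xE$ and $h(x)=\nabla_yE'$, are affine maps and are nonzero on $H$. Neither has constant direction on an open set. For example, if $g$ did, the columns of $A$ and $D$ would lie in one plane, contradicting richness.

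We claim that $c$ is affine. Otherwise $\nabla^2c(y)\ne0$ on an open set of $y$. By Eq. (2), this quadratic form vanishes on $h(x)^\perp$ for every $x\in H_y$. A nonzero quadratic form vanishes on at most two hyperplanes, so $h$ has constant direction along $H_y$. The values of the affine map $h$ therefore span exactly a plane. Write
$$h(x)=\psi_0(x)h_0+\psi_1(x)h_1,$$
with independent vectors $h_0,h_1$ and independent affine functions $\psi_0,\psi_1$.

For each such $y$, some nonzero combination of $\psi_0$ and $\psi_1$ vanishes on $H_y$. Its gradient is a nonzero multiple of $g(y)$. Since the direction of $g$ varies, $\nabla\psi_0$ and $\nabla\psi_1$ are independent, and
$$g(y)=\phi_0(y)\nabla\psi_0+\phi_1(y)\nabla\psi_1$$
with affine $\phi_0,\phi_1$. In particular, $\phi_0\psi_0+\phi_1\psi_1$ vanishes on $H_y$.

The function $x^\top Ay-\phi_0(y)\psi_0(x)-\phi_1(y)\psi_1(x)$ is independent of $x$, is affine in $y$, and equals $c(y)$ on $H_y$. This contradicts $\nabla^2c\ne0$. So $c$ is affine, and $E$ is bilinear by homogeneity. Its rank is at least 2 because the direction of $g$ varies.

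**Conclusion.** By symmetry, $E'$ is also a bilinear form of rank at least 2. Such forms are irreducible polynomials. Since $E$ and $E'$ vanish on a common hypersurface, they are proportional. $\square$

For an open set $U$ of regular policies and $\pi,\pi'\in U$, write $\pi\leadsto_U\pi'$ if $\pi'$ is a limit of endpoints of improving sequences in $U$ that start at $\pi$.

**Lemma 3 (From Weak to Strict Updates).**

*(a) The relation $\leadsto_U$ is transitive. It holds whenever $\pi$ and $\pi'$ differ only in agent $i$'s policy and $J^i(\pi')\ge J^i(\pi)$. In particular, it holds along flows of $\mathcal F$ in $U$.*

*(b) Every neighborhood $U$ of a regular $\pi$ contains a nonempty open set of policies reached exactly from $\pi$, and a nonempty open set of policies from which $\pi$ is reached exactly. Both use $n$ improving updates in $U$.*

*Proof.* (a) An improving sequence is a list of instructions, each telling one agent to switch to a given policy. Strict inequalities persist under small perturbations. So replaying the instructions from a nearby start gives a nearby improving sequence, and transitivity follows. For the second claim, $\omega^i(\pi')\neq0$ lets agent $i$ choose a policy arbitrarily close to $\pi'^i$ with return strictly above $J^i(\pi')$.

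(b) Let agents $1,\dots,n$ each make one small improving update, starting from $\pi$. The condition that switching the agents in this order is improving and stays in $U$ is open in the final policy. For the second set, construct the updates backward from $\pi$ and perturb the initial policy. $\square$

### A.3 Proof of Genericity

Fix $\pi$ and $(s,i,j)$. The matrix $D$ does not depend on the rewards. The map $r^i\mapsto R$ is linear and onto, as rewards supported at $s$ show. A pair can fail to be rich in two ways.

First, $R-cD$ may have rank at most 1 for some $c$. Such $R$ form a set of dimension at most $m+m'\le mm'-3$.

Second, $R-cD$ may have rank at most 2 for all $c$. Then the leading $3\times3$ blocks satisfy $\det R_0=\det(R_0-D_0)=0$. The first polynomial in $R_0$ is irreducible. The second has the same cubic part and the nonzero quadratic part $-\operatorname{tr}(\operatorname{adj}(R_0)D_0)$. So the two are coprime, and such $R$ have codimension at least 2.

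The failing pairs $(r^i,\pi)$ thus form a semialgebraic set of codimension at least 2. Its fiber over almost every $r^i$ has codimension at least 2 in $\Pi$. A finite union over $(s,i,j)$ proves the first claim.

A signed potential forces $w^i\partial_x\partial_yJ^i=w^j\partial_x\partial_yJ^j$. Use affine coordinates $\xi,\zeta$ for $x,y$, centered at $\pi$. By changing $r^i$ at $s$, we can add any bilinear term $\xi^\top M\zeta$ to the numerator in Eq. (1). This shifts the mixed Hessian of $J^i$ at $\pi$ arbitrarily, and leaves its gradients in $x$ and $y$ unchanged. The same holds for $J^j$. The two mixed Hessians have at least four entries each, so they are linearly independent for almost all rewards. $\square$

### A.4 Proof of Rigidity of Barriers

Let $H$ be a barrier with local defining function $F$. On $H$ we have $dF=\sum_i\lambda^i\omega^i$ with analytic $\lambda^i$, not all zero.

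Near a point where $\lambda^i\neq0$, the sections of $H$ with $\pi^{-i}$ fixed are connected hypersurfaces on which $J^i$ is constant. By the implicit function theorem, $H$ is there the zero set of
$$\Phi^i=J^i-c^i(\pi^{-i})$$
for an analytic function $c^i$.

**Step 1: no $\lambda^j$ vanishes on an open piece of $H$.** Suppose $\lambda^j$ does, and shrink the piece so that some $\lambda^i\ne0$. The piece is locally invariant under changes of $\pi^j$. On a slice of type $(s,i,j)$, the hyperplane
$$\{x:x^\top(A-c^i(y)D)y=0\}$$
is then independent of $y$. Its normal is nonzero and $(A,D)$ is rich, because $H$ avoids $\Sigma$. This contradicts Lemma 2(a).

**Step 2: the ratios are constant.** By Step 1, there is a point of $H$ where all $\lambda^i$ are nonzero. Near it all $\Phi^i$ are defining functions of $H$. So the ratios $\rho^{ij}=\Phi^i/\Phi^j$ extend to nonvanishing analytic functions on a neighborhood in $\Pi$.

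Every slice of type $(s,i,j)$ that passes close enough to this point meets $H$, since $\nabla_{\pi^i(\cdot|s)}J^i\neq0$. Apply Lemma 2(b) to $E=(x^\top Dy)\Phi^i$ and $E'=(x^\top Dy)\Phi^j$. It shows that $\rho^{ij}$ is constant along each such slice. As $s$ is arbitrary, $\rho^{ij}$ depends on neither $\pi^i$ nor $\pi^j$.

For any other agent $k$, we have $\rho^{ij}=\rho^{ik}\rho^{kj}$, and neither factor depends on $\pi^k$. So $\rho^{ij}$ is constant.

**Step 3: the potential is global.** Put $w^i=\rho^{1i}$. Then $\Phi^1=w^i\Phi^i$, so locally $d\Phi^1=\sum_iw^i\omega^i$. The analytic form $\sum_iw^i\omega^i$ is closed on an open set, and hence on $\Pi$. Since $\Pi$ is convex, it equals $d\Phi$ for a global function $\Phi$. This function is constant on an open piece of $H$, and therefore on all of $H$.

**Step 4: uniqueness.** Suppose two signed potentials had non-proportional weight vectors. Some linear combination of them would have a nonzero weight vector with a zero entry. Its level sets outside $\Sigma$ would contain barriers with some $\lambda^j\equiv0$, contradicting Step 1. $\square$

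### A.5 Proof of the Improvement Dichotomy

**Step 1: the rank of the Lie algebra.** We claim that there is a closed semialgebraic set $\Sigma'\supseteq\Sigma$ of codimension at least 2 with the following properties.

- If there is no signed potential, then $\dim\Lambda=d$ outside $\Sigma'$.
- If $\Phi$ is a signed potential, then $\dim\Lambda=d-1$ outside $\Sigma'\cup\Phi^{-1}(C)$, for a finite set $C\subset\mathbb R$.

Let $k$ be the maximum of $\dim\Lambda$. The set $Z=\{\dim\Lambda<k\}$ is defined by the vanishing of rational minors, so it is a proper algebraic subset of $\Pi$.

Outside $Z\cup\Sigma$, Frobenius gives $d-k$ independent local first integrals, and their level sets are barriers. If $k<d$, Theorem 1 gives a signed potential $\Phi$ and makes all their differentials parallel to $d\Phi$. So $k=d-1$. Conversely, a signed potential is a nonconstant first integral of $\mathcal F$, so its existence forces $k<d$.

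Stratify $Z$. Outside a closed set $\Sigma'\supseteq\Sigma$ of codimension at least 2, it consists of finitely many connected analytic hypersurfaces, each open in $Z$. By Nagano's theorem the flows of $\mathcal F$ preserve $Z$, so these hypersurfaces are barriers. By Theorem 1, either there are none, or there is a signed potential and each lies in one of its level sets. This proves the claim.

**Step 2: local steering.** Let $\pi^*\notin\Sigma'$, and let $U$ be an open neighborhood of $\pi^*$ disjoint from $\Sigma'$. We claim that there is a neighborhood $W\subseteq U$ of $\pi^*$ such that $\pi\leadsto_U\pi'$ for all $\pi,\pi'\in W$. If the game has a weighted potential, we claim this only when $\Phi(\pi)<\Phi(\pi')$.

If there is no signed potential, take $W$ connected and apply Chow–Rashevskii and Lemma 3(a).

Now let $\Phi$ be a signed potential, and fix an agent $i$. Since $\omega^i\neq0$, we obtain a chart by replacing a suitable coordinate of $\pi^i$ with $\Phi$. Take an open box around $\pi^*$ in this chart, contained in $U$. Vertical moves in the box change only $\pi^i$. Horizontal sections are connected level sets of $\Phi$. On each level outside $C$, Step 1 and Chow–Rashevskii join any two points by flows of $\mathcal F$.

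Let $\pi,\pi'$ lie in the box, with $w^i(\Phi(\pi')-\Phi(\pi))>0$. Move vertically from $\pi$ to an intermediate level outside $C$, then horizontally, and then vertically to $\pi'$. Both vertical moves improve $J^i$, so $\pi\leadsto_U\pi'$.

This settles the case of weights of one sign, which we may take to be positive. If both signs occur, let $W$ be the intersection of the boxes of two agents whose weights have opposite signs. That covers all pairs with $\Phi(\pi)\ne\Phi(\pi')$. The remaining pairs follow by taking limits in $\pi'$.

**Step 3: tracing.** Let $p$ have regular endpoints, and let it be an ascent path if there is a weighted potential. Fix $\eta>0$.

A sufficiently fine inscribed polygon stays within $\eta/4$ of $p$. In the potential case it is again an ascent path, and it remains one under small perturbations of its vertices. By Lemma 3(b), choose an open set $O_0$ reached from $p(0)$ and an open set $O_1$ from which $p(1)$ is reached, using sufficiently small neighborhoods of the two endpoints.

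A segment with generic endpoints misses a semialgebraic set of codimension at least 2. We can therefore perturb the polygon to a path $q$ that runs from $O_0$ to $O_1$, avoids $\Sigma'$ and stays within $\eta/2$ of $p$.

By Step 2 and compactness, there are times $0=s_0<\dots<s_N=1$ and open sets $U_l$ of diameter below $\eta/4$ such that
$$q([s_l,s_{l+1}])\subset U_l,\qquad q(s_l)\leadsto_{U_l}q(s_{l+1}).$$
Consider the policies from which successive improving sequences in $U_l,\dots,U_{N-1}$ lead into $O_1$. They form an open set, by the replay argument of Lemma 3. By backward induction on $l$, this set contains $q(s_l)$.

Take $l=0$ and add the updates from $p(0)$ and to $p(1)$. Assign the updates in $U_l$ to times in $[s_l,s_{l+1}]$. The resulting sequence $\eta$-traces $p$, and all its policies are regular.

**Step 4: the converse.** Let $\Phi$ be a weighted potential. With $\pi^{-i}$ fixed, agent $i$ faces a Markov decision process. Its fully mixed policies correspond smoothly and bijectively to a convex set of positive occupancy measures, on which $J^i$ is linear (Puterman, 1994, Sec. 6.9). For an improving update, the segment between the two occupancy measures gives an ascent path of $\Phi$. Concatenating these paths proves the last statement of case 1.

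The two cases exclude each other. Case 2, applied to a constant path, gives an improving cycle, which a weighted potential forbids. $\square$

**Proofs of the corollaries.** Corollary 1 is case 1 with $\Phi=J$.

For Corollary 2, a weighted potential gives the other three properties directly. Without one, case 2 makes all regular policies mutually reachable, so all three fail.

For Corollary 3, suppose first that there is no weighted potential. Regular policies are dense in the closure of $\Pi$, so any stationary policy can be approached. A stationary equilibrium exists (Fink, 1964), and all policies close enough to it are $\varepsilon$-Nash by continuity.

Now suppose there is a weighted potential. It is bounded, since any two policies are joined by $n$ single-agent changes. At a policy that is not $\varepsilon$-Nash, some agent can gain more than $\varepsilon$ with a fully mixed policy. Each such update raises $\Phi$ by at least $\varepsilon\min_iw^i$, so the process ends. $\square$

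### A.6 Proofs on Order, State-wise Updates and the Number of Updates

**Proof of Proposition 2.** Take a tracing sequence of accuracy $\eta/2$ from Appx. A.5 as a plan. If the selected agent is the next one in the plan, it switches to its planned policy. Otherwise, at step $k\ge1$, it makes an improving update of size at most $\sigma2^{-k}$.

All iterates stay within $\sigma$ of the corresponding planned policies. The plan is finite, strictly improving and regular. So for small $\sigma$ the extra updates exist and the planned updates remain improving. Fairness ensures that the plan is completed. $\square$

**Proof of Proposition 3.** Freeze the policies at all states except $s$. The proofs of Theorem 1 and of the tracing statements apply unchanged to this restricted game, since they use only rationality of the returns, Eq. (1) and nondegeneracy.

There is a nonzero polynomial $f$ such that every $\pi$ with $f(\pi)\ne0$ has the following properties.

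- It lies outside $\Sigma$.
- Every restricted game through $\pi$ is nondegenerate. This follows from the dimension of the fibers of $\Sigma$.
- In the general-sum case, none of these restricted games has a signed potential. This follows from the independence of the mixed Hessians in Appx. A.3.

Let the endpoints of $p$ satisfy $f\ne0$. Take a fine sequence of vertices along $p$, and pass from each vertex to the next by changing one state at a time. For generic intermediate vertices, every corner of this staircase satisfies $f\neq0$. This includes the corners next to a fixed endpoint: there $f$ is a polynomial in the free vertex, and it is nonzero when that vertex equals the endpoint.

In the cooperative case, the hypothesis on the velocity makes each segment of a sufficiently fine staircase an ascent path. In both cases we can now trace each segment within its restricted game. $\square$

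**Proof of Proposition 4.** For part 1, let $q$ be the polygon through an $\eta$-tracing sequence with $K$ updates. Then $\int_q\omega^i\ge0$, because this integral is the sum of agent $i$'s gains from its own updates.

The straight homotopy between $p$ and $q$ has area at most $\eta(\operatorname{length}(p)+2\eta K)$. For small $\eta$ it lies in a fixed compact subset of $\Pi$, on which $\|d\omega^i\|\le M$ for some $M$. Stokes' theorem gives
$$
0<-\int_p\omega^i\le M\eta\big(\operatorname{length}(p)+2\eta K\big),
$$
so $K=\Omega(\eta^{-2})$.

For part 2, let $X$ and $Y$ be linear combinations of fields in $\mathcal F$ that move agents $i\ne j$, with values $v$ and $v'$ at $\pi$. All $\omega^k$ vanish on $X$ and $Y$, so $\omega^k([X,Y])=-d\omega^k(v,v')$. This gives
$$
\omega^i([X,Y])=\partial_v\partial_{v'}J^i,\qquad \omega^j([X,Y])=-\partial_v\partial_{v'}J^j,
$$
and zero for all other $k$.

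Let $v$ and $v'$ range over the indifference directions at one state. With at least four actions, the two bilinear forms $\partial_v\partial_{v'}J^i$ and $\partial_v\partial_{v'}J^j$ lie in a space of dimension at least 4. By Appx. A.3, the rewards can shift them arbitrarily without changing those directions. Linear dependence of the two forms, or vanishing of the common form in the cooperative case, is therefore a condition of codimension at least 3.

It follows that for almost all rewards, outside a closed set of codimension at least 2 containing $\Sigma$, the fields of $\mathcal F$ and their first brackets span the tangent space. In the cooperative case they span $\ker dJ$, and we complete the basis with agent 1's gradient field.

Cut $p$ into $O(\eta^{-2})$ pieces, each of length at most a small constant times $\eta^2$. By the ball–box construction, the ends of each piece are joined by at most $4d$ flow segments that stay within $\eta/2$ of its start. In the cooperative case the gradient field is used once. It is run forward, because $J$ increases over the piece and all other segments preserve $J$.

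The argument of Lemma 3(a) turns each flow segment into one improving update. By Lemma 3(b), another $n$ updates make the endpoint exact. $\square$
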